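\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Sufficient Sets for Differential Privacy:\\ How Few Events Are Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collection of events is sufficient for $(\e,\delta)$-differential privacy if every mechanism that obeys the privacy inequality on these events obeys it on all events. Holohan, Leith and Mason showed that generating algebras are sufficient. We determine how far this can be improved for $0<\delta<1$, with the collection fixed independently of the mechanism. For $\e>0$, a collection is sufficient exactly when it approximates every non-trivial event under every probability measure. We then allow the weaker conclusion of $(\e',\delta')$-privacy, where $\e'\ge\e$ and $\delta\le\delta'<1$. On $N$ outputs, the least number of events needed is $e^{\Gamma N}$ up to a factor polynomial in $N$. The exponent $\Gamma$ is an explicit max--min of mutual information and does not depend on $\e'$. With a budget of $M$ events, $N\le M\le 2^N$, the best attainable $\delta'$ is within absolute constant factors of $\min\{1,\delta R,\sqrt{\delta(\e+\delta)R}\}$, where $R=N/\log_2(2M/N)$.
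\end{abstract}

\section{Introduction}

\subsection{Background}

Relaxed differential privacy \cite{DKMMN} requires the output laws $P$ and $P'$ of a mechanism on neighbouring databases to satisfy
\begin{equation}\label{eq:DP}
P(A)\le e^{\e}P'(A)+\delta
\qquad\text{and}\qquad
P'(A)\le e^{\e}P(A)+\delta
\end{equation}
for every event $A$. Often (\ref{eq:DP}) is known only for some events. A tool that looks for privacy violations may search a prescribed list of events \cite{Ding}. Computational and capacity bounded privacy \cite{MPRV,CIM} restrict the adversary's tests by definition. One would like to know what such partial information guarantees.

Holohan, Leith and Mason \cite{HLM} posed the lossless form of this question for outputs in a metric space. They called a collection of events a \emph{sufficient set} if (\ref{eq:DP}) on the collection implies (\ref{eq:DP}) everywhere, and proved that an algebra generating the Borel sets has this property \cite[Theorem~3]{HLM}. On a finite space the only such algebra is the power set. For sanitisations of databases in $D^n$ this leaves $2^{|D|^n}$ events, which they reduce to $2^{|D|}$ when the rows are sanitised independently. Their results do not say whether smaller collections would do, either exactly or at some cost in the parameters.

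Their later paper \cite{HLM2} finds smaller sufficient sets for particular mechanisms on categorical data. If the collection may depend on the mechanism, two events per pair of databases always suffice, by the Hahn decomposition. Here, as in \cite{HLM}, one collection must serve all mechanisms. The question also differs from the sample complexity of auditing \cite{GM,Kutta}, since we take (\ref{eq:DP}) to be known exactly on the tested events.

The closest quantitative results that we know of concern two extreme cases. For $\e=0$ the problem is to approximate the $\ell_1$ norm on $\mathbb{R}^N$ by $M$ linear functionals. A loss of about $\sqrt{N/\log M}$ is familiar in that setting from discrepancy theory \cite{Spencer} and polytope approximation \cite{Barvinok}. De, Trevisan and Tulsiani \cite{DTT} obtained the corresponding trade-off for circuits attacking pseudorandom generators. At the other extreme, suppose that an event is useful only if it lies entirely within the set where $P$ exceeds $e^\e P'$. This gives the covering problem behind approximate exhaustive search, whose growth rate was found by Esmer, Kulik, Marx, Neuen and Sharma \cite{Esmer}. For general $(\e,\delta)$, an event may leave that set at a finite price, and neither answer is correct throughout. To our knowledge the general trade-off has not been determined before.

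\subsection{Our Results}

Let $0\le\e\le\e'<\infty$ and $0<\delta\le\delta'<1$. We test (\ref{eq:DP}) on a fixed collection of events and wish to conclude $(\e',\delta')$-privacy.
\begin{itemize}
\item We characterise the sufficient sets on any metric space (Corollary~\ref{cor:dense}). For $\e>0$ they are the collections that approximate every non-trivial event in every probability measure. In particular, on $N$ outputs all $2^N-2$ non-trivial events are then needed.
\item On $N\ge2$ outputs, the least number of events needed lies between $e^{\Gamma N}/(6N^2)$ and $8N^{10}e^{\Gamma N}$, for an explicit $\Gamma=\Gamma(\e,\delta,\delta')$ (Theorem~\ref{thm:rate}). Raising $\e'$ therefore saves at most a polynomial factor. For $\delta'=2\delta$, the base $e^\Gamma$ equals $3^{3/4}/2\approx1.14$ if $\e=0$, and tends to $5/4$ as $\delta\to0$ for each fixed $\e>0$.
\item With $M$ events, $N\le M\le2^N$, the best attainable $\delta'$ is within absolute constant factors of
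\[
\min\Big\{1,\ \delta R,\ \sqrt{\delta(\e+\delta)R}\Big\},\qquad R=\frac{N}{\log_2(2M/N)}
\]
(Theorem~\ref{thm:order}). With $N-2$ events nothing can be concluded.
\item The same formula, with $R=2^m/(s\log_2s)$, gives the guarantee implied by privacy against circuits of size $s$ on $m$-bit outputs (Corollary~\ref{cor:circ}). Here $s$ is at least a constant times $m^2$, $s\log_2s\le2^m$, and the mechanism itself need not be efficient.
\end{itemize}

\subsection{Structure of paper}

Section~\ref{sec:prelim} collects standard tools and sets up the testing model. The characterisation of sufficient sets is in Section~\ref{sec:char}. Section~\ref{sec:rate} finds the exponent $\Gamma$ and gives examples with categorical, numerical and functional data. Section~\ref{sec:budget} treats a fixed budget of events, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

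Write $[k]=\{1,\dots,k\}$ and $h(x)=-x\ln x-(1-x)\ln(1-x)$. For $p,a,b\in[0,1]$, let
\[
I(p;a,b)=h\big(pa+(1-p)b\big)-p\,h(a)-(1-p)\,h(b).
\]
This is the mutual information across a binary channel. It is continuous, takes values in $[0,\ln2]$, is concave in $p$ and is convex in $(a,b)$. It vanishes exactly when $p\in\{0,1\}$ or $a=b$. We use two standard estimates, valid for integers $k\ge1$ (see \cite{CK}):
\begin{gather}
\frac{e^{kh(i/k)}}{k+1}\le\binom ki\le e^{kh(i/k)},\label{eq:binom}\\
k\,|h(x)-h(y)|\le\ln(ek)\quad\text{whenever }|x-y|\le1/k.\label{eq:cont}
\end{gather}
The second follows from $|h(x)-h(y)|\le h(|x-y|)$ and $h(u)\le u\ln(e/u)$.

We also need the partial colouring theorem of Lovett and Meka \cite{LM}, which descends from Spencer's work \cite{Spencer}. They obtain coordinates arbitrarily close to $\pm1$, and the form below follows by compactness.

\begin{theorem}\label{thm:LM}
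Let $v_1,\dots,v_r\in\mathbb{R}^N$, and let $c_1,\dots,c_r\ge0$ satisfy $\sum_j e^{-c_j^2/16}\le N/16$. There is an $x\in[-1,1]^N$ with $|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and with $|x_i|=1$ for at least $N/2$ indices $i$.
\end{theorem}

Call a finite list $G$ of vectors in $\{-1,1\}^w$ \emph{spread} if
\[
\frac1{|G|}\sum_{g\in G}|\langle g,v\rangle|\ge\frac14\|v\|_2\qquad\text{for all }v\in\mathbb{R}^w.
\]
Both parts of the next result are well known. The second is an embedding of Kashin type \cite{Kashin}.

\begin{proposition}\label{pro:spread}
(i) If a uniformly chosen member of $G$ has $4$-wise independent uniform coordinates, then $G$ is spread. (ii) For every $w$ there is a spread list of length $64w$.
\end{proposition}

\begin{proof}
Let $\|v\|_2=1$ and $Z=\langle g,v\rangle$. In (i) we have $\mathbb{E}Z^2=1$ and $\mathbb{E}Z^4\le3$, so H\"older's inequality gives $\mathbb{E}|Z|\ge1/\sqrt3$.

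For (ii), take $k=64w$ independent uniform sign vectors $g_i$ and independent uniform signs $\xi_i$. By symmetrisation and contraction \cite{LT},
\[
\mathbb{E}\sup_{\|v\|_2=1}\Big(\mathbb{E}|Z|-\frac1k\sum_i|\langle g_i,v\rangle|\Big)
\le2\,\mathbb{E}\Big\|\frac1k\sum_i\xi_ig_i\Big\|_2\le2\sqrt{\frac wk}=\frac14 .
\]
Since $1/\sqrt3>1/2$, some realisation is spread.
\end{proof}

\subsection{Testing Model}

The output space $E$ is a metric space with at least two points, and events are its Borel sets. Throughout,
\[
0\le\e\le\e'<\infty,\qquad 0<\delta\le\delta'<1,\qquad \lambda=e^\e,\qquad \theta=\delta/\delta'.
\]

\begin{definition}
Let $\cS$ be a collection of events. A pair $(P,P')$ of probability measures \emph{passes} $\cS$ if (\ref{eq:DP}) holds for every $A\in\cS$. Put
\[
\Delta(\cS)=\sup\big\{P(B)-e^{\e'}P'(B):\ (P,P')\text{ passes }\cS,\ B\text{ an event}\big\}.
\]
We say that $\cS$ \emph{certifies} $(\e',\delta')$ if $\Delta(\cS)\le\delta'$, and that $\cS$ is \emph{sufficient} if it certifies $(\e,\delta)$.
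\end{definition}

Nothing is lost by working with pairs. If a mechanism satisfies (\ref{eq:DP}) on $\cS$ for all neighbouring databases, it is $(\e',\Delta(\cS))$-private. Conversely, given a passing pair, fix a value $d$ in a data space with at least two elements. Output a sample from $P$ if the first row equals $d$, and from $P'$ otherwise. This mechanism satisfies (\ref{eq:DP}) on $\cS$, and $(P,P')$ is one of its neighbouring pairs.

\subsection{Singular Pairs}

Several of our lower bounds use the familiar mechanism that gives its input away with probability $t$. Let $\mu,\nu$ be mutually singular probability measures and put $P_t=t\mu+(1-t)\nu$. There is an event $B$ with $P_t(B)=t$ and $\nu(B)=0$. So $\Delta(\cS)\ge t$ whenever $(P_t,\nu)$ passes $\cS$, whatever $\e'$ may be. Taking $t=\delta$ shows that $\Delta(\cS)\ge\delta$ always.

For an event $A$ with $\mu(A)=a$ and $\nu(A)=b$,
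\begin{equation}\label{eq:sing}
\begin{aligned}
P_t(A)-\lambda\nu(A)&=t(a-b)-(\lambda-1)b,\\
\nu(A)-\lambda P_t(A)&=\lambda t(b-a)-(\lambda-1)b.
\end{aligned}
\end{equation}
Accordingly, let $W=W_+\cup W_-$, where
\begin{align*}
W_+&=\{(a,b)\in[0,1]^2:\ \delta'(a-b)\ge\delta+(\lambda-1)b\},\\
W_-&=\{(a,b)\in[0,1]^2:\ \lambda\delta'(b-a)\ge\delta+(\lambda-1)b\}.
\end{align*}
The set $W$ is compact and contains $(\theta,0)$. The inequality defining $W_-$ can be written as $\beta b-\lambda\delta'a\ge\delta$, with $\beta=1-\lambda(1-\delta')\le\delta'$. Three facts follow.
\begin{enumerate}
\item[(W1)] $a-b\ge\theta$ on $W_+$, and $b-a\ge\theta$ on $W_-$.
\item[(W2)] Within $[0,1]^2$, raising $a$ or lowering $b$ preserves $W_+$. Lowering $a$ or raising $b$ preserves $W_-$.
\item[(W3)] $W_-$ is empty if $\lambda(1-\delta')>1-\delta$.
\end{enumerate}

\section{Characterising Sufficient Sets}\label{sec:char}

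A certifying collection must separate singular measures to the extent prescribed by $W$. For mutually singular probability measures $\mu,\nu$, let $\cS(\mu,\nu)$ be the closure of $\{(\mu(A),\nu(A)):A\in\cS\}$ in $[0,1]^2$.

\begin{lemma}\label{lem:nec}
If $\cS$ certifies $(\e',\delta')$, then $\cS(\mu,\nu)$ meets $W$ for all mutually singular $\mu,\nu$.
\end{lemma}

\begin{proof}
For each $t\in(\delta',1]$, the pair $(P_t,\nu)$ cannot pass $\cS$. Hence one of the expressions in (\ref{eq:sing}) exceeds $\delta$ for some $A_t\in\cS$. Any limit point of $(\mu(A_t),\nu(A_t))$ as $t\downarrow\delta'$ lies in $W$.
\end{proof}

The converse holds in a range that includes $\delta'=\delta$, as well as all $\delta'\le1-e^{-\e}$.

\begin{theorem}\label{thm:char}
Suppose that $\e=0$ or that $e^\e(1-\delta')>1-\delta$. Then $\cS$ certifies $(\e',\delta')$ if and only if $\cS(\mu,\nu)$ meets $W$ for all mutually singular $\mu,\nu$. In particular, this property does not depend on $\e'$.
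\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:nec}. For the other, suppose that the condition holds but $\cS$ does not certify $(\e',\delta')$. As $\e'\ge\e$, some passing pair has
\[
t:=\sup_B\big(P(B)-\lambda P'(B)\big)>\delta'.
\]
The signed measure $P-\lambda P'$ has total mass $1-\lambda$, so its Jordan decomposition is
\[
P-\lambda P'=t\mu-(t+\lambda-1)\nu
\]
with $\mu,\nu$ mutually singular probability measures. Choose $A_k\in\cS$ with $(\mu(A_k),\nu(A_k))\to(a,b)\in W$. If $(a,b)\in W_+$, then $a>b$ and
\[
P(A_k)-\lambda P'(A_k)\to t(a-b)-(\lambda-1)b>\delta .
\]
If $(a,b)\in W_-$, then $\e=0$ by (W3), and $P'(A_k)-P(A_k)\to t(b-a)>\delta$. In both cases the pair does not pass $\cS$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $\e>0$ and $0<\delta<1$. A collection $\cS$ is sufficient if and only if
\[
\inf_{A\in\cS}\gamma(A\triangle B)=0
\]
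for every probability measure $\gamma$ and every event $B$ with $0<\gamma(B)<1$. For $\e=0$ the same holds with the infimum taken over members of $\cS$ and their complements.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:char} with $\delta'=\delta$. Then $W=\{(1,0)\}$ if $\e>0$, and $W=\{(1,0),(0,1)\}$ if $\e=0$. Given $\gamma$ and $B$, the measures $\mu=\gamma(\cdot\mid B)$ and $\nu=\gamma(\cdot\mid E\setminus B)$ are mutually singular. Every mutually singular pair arises in this way, from $\gamma=(\mu+\nu)/2$. The result now follows from
\[
\gamma(A\triangle B)=\gamma(B)\big(1-\mu(A)\big)+\big(1-\gamma(B)\big)\nu(A).\qedhere
\]
\end{proof}

\textbf{Remark:} Generating algebras have this approximation property, which recovers \cite[Theorem~3]{HLM}. If $E$ is finite and $\e>0$, taking $\gamma$ uniform shows that a sufficient set contains every event other than $\emptyset$ and $E$. The assumption $\delta>0$ matters here, since for $\delta=0$ the singletons are sufficient.

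\section{The Number of Events Required}\label{sec:rate}

Let $E$ have $N\ge2$ points, and let $M^*$ be the least size of a collection that certifies $(\e',\delta')$. We show that the growth of $M^*$ is governed by
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{0\le p\le1}F(p),\qquad F(p)=\min_{(a,b)\in W}I(p;a,b).
\end{equation}
The function $F$ is continuous and concave, and $F(0)=F(1)=0$. By (W1), $0<\Gamma\le\ln2$.

The argument follows the pattern of type covering in rate--distortion theory \cite{CK}. Let $B\subseteq E$ have $k$ points, $0<k<N$. The \emph{type} of $A$ relative to $B$ is
\[
(a,b)=\Big(\frac{|A\cap B|}{k},\frac{|A\setminus B|}{N-k}\Big).
\]
Among sets of the same size as $A$, the fraction with this type is
\[
\phi=\binom k{ak}\binom{N-k}{b(N-k)}\bigg/\binom N{|A|}.
\]
By the symmetry of the hypergeometric distribution, $\phi$ is also the fraction of $k$-sets $B$ relative to which a fixed $A$ has this type. From (\ref{eq:binom}),
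\begin{equation}\label{eq:type}
N^{-2}e^{-NI(k/N;a,b)}\le\phi\le(N+1)\,e^{-NI(k/N;a,b)}.
\end{equation}

We first show that a random event has a fair chance of exposing any violating pair, however unevenly its mass is distributed. Let $\pi$ be the law of the set obtained by choosing a size uniformly from $\{0,\dots,N\}$ and then a set of that size uniformly. For a signed measure $\sigma$ on $E$, write $T_\sigma=\{A\subseteq E:\sigma(A)>\delta\}$.

\begin{lemma}\label{lem:hit}
Suppose that $P(B)-\lambda P'(B)>\delta'$ for some $B$. Then
\[
\pi(T_\sigma)\ge\frac{e^{-\Gamma N}}{8N^8}
\]
for $\sigma=P-\lambda P'$ or for $\sigma=P'-\lambda P$.
\end{lemma}

\begin{proof}
Let $k=|B|$; the hypothesis forces $0<k<N$. Take a point of $W$ at which $I(k/N;\cdot,\cdot)\le\Gamma$. Round its first coordinate to a multiple of $1/k$ and its second to a multiple of $1/(N-k)$, in the directions allowed by (W2). Call the result $(a,b)\in W$. The two roundings go in opposite directions, so $(ka+(N-k)b)/N$ moves by at most $1/N$. Three applications of (\ref{eq:cont}) give
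\begin{equation}\label{eq:round}
NI(k/N;a,b)\le\Gamma N+3\ln(eN).
\end{equation}

If $(a,b)\in W_+$, take $\sigma=P-\lambda P'$, so that $\sigma(B)>\delta'$. If $(a,b)\in W_-$, take $\sigma=P'-\lambda P$, so that
\[
-\sigma(B)\ge\lambda\big(P(B)-\lambda P'(B)\big)>\lambda\delta'.
\]
In both cases $\sigma(E)=1-\lambda$. By (W1) and the definition of $W$,
\begin{equation}\label{eq:mean}
a\,\sigma(B)+b\,\sigma(E\setminus B)=(a-b)\sigma(B)-(\lambda-1)b>\delta .
\end{equation}

We now use Katona's cycle method \cite{Katona}. Place $B$ and $E\setminus B$ on two circles in uniformly random orders. Each of the $k(N-k)$ choices of one starting point per circle gives a set $A$, made up of an arc of length $ak$ and an arc of length $b(N-k)$. The average of $\sigma(A)$ over these choices is the left side of (\ref{eq:mean}), so at least one choice lies in $T_\sigma$. Each choice is uniformly distributed over the sets of type $(a,b)$. Hence $T_\sigma$ contains a fraction at least $1/(k(N-k))\ge4/N^2$ of the sets of that type. With (\ref{eq:type}) and (\ref{eq:round}), this yields
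\[
\pi(T_\sigma)\ge\frac1{N+1}\cdot\frac{e^{-\Gamma N}}{N^2(eN)^3}\cdot\frac4{N^2}\ge\frac{e^{-\Gamma N}}{8N^8}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
For all $N\ge2$, $0\le\e\le\e'<\infty$ and $0<\delta\le\delta'<1$,
\[
\frac{e^{\Gamma N}}{6N^2}\le M^*\le8N^{10}e^{\Gamma N}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $p^*\in(0,1)$ maximise $F$. Put $k=\lceil p^*N\rceil$ if $p^*\le1/2$, and $k=\lfloor p^*N\rfloor$ otherwise. Then $0<k<N$. Concavity gives $F(k/N)\ge(1-2/N)\Gamma$, so $NF(k/N)\ge\Gamma N-\ln4$.

Let $\cS$ certify $(\e',\delta')$ and let $B$ be any $k$-set. Apply Lemma~\ref{lem:nec} to the uniform measures on $B$ and $E\setminus B$. It shows that some $A\in\cS$ has its type relative to $B$ in $W$. A fixed $A$ has at most $k+1\le N$ possible types. By (\ref{eq:type}), the fraction of $k$-sets that it serves is therefore at most
\[
N(N+1)e^{-NF(k/N)}\le6N^2e^{-\Gamma N}.
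\]
Every $k$-set must be served, and the lower bound follows.

\emph{Upper bound.} We build a net by random sampling, as in \cite{HW}. Regard $\sigma$ as a point of $\mathbb{R}^N$. Multiplying $\sigma$ by a number slightly less than $1$ leaves $T_\sigma$ unchanged and moves $\sigma$ off all $2^N-1$ hyperplanes $\sigma(A)=\delta$, $A\ne\emptyset$. The number of distinct collections $T_\sigma$ is thus at most the number of cells of this arrangement, which is at most
\[
\sum_{i=0}^N\binom{2^N-1}{i}\le2^{N^2}.
\]
Let $\eta=e^{-\Gamma N}/(8N^8)$ and draw $\lfloor N^2/\eta\rfloor$ sets independently from $\pi$. The probability that they miss some $T_\sigma$ with $\pi(T_\sigma)\ge\eta$ is at most $2^{N^2}e^{-N^2+\eta}<1$. So there is a collection $\cS$ of at most $N^2/\eta$ sets that meets all such $T_\sigma$. By Lemma~\ref{lem:hit}, no pair with $P(B)-\lambda P'(B)>\delta'$ passes $\cS$. Hence $\cS$ certifies $(\e,\delta')$, and so also $(\e',\delta')$.
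\end{proof}

The exponent has a closed form in three regimes.

\begin{proposition}\label{pro:Gamma}
For all parameters,
\begin{equation}\label{eq:sandwich}
\frac{\theta^2}2\le\ln2-h\Big(\frac{1-\theta}2\Big)\le\Gamma\le\ln\big(1+e^{-h(\theta)/\theta}\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\e=0$, then $\Gamma=\ln2-h((1-\theta)/2)$;
\item[(ii)] if $\e>0$ and $\theta$ are fixed and $\delta\to0$, then $\Gamma\to\ln(1+e^{-h(\theta)/\theta})$;
\item[(iii)] if $(\e+\delta)/\delta'\to0$, then $\Gamma=(1+o(1))\,\delta(\e+\delta)/(2\delta'^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality in (\ref{eq:sandwich}) is Pinsker's. The function $I(1/2;a,b)$ is convex and is invariant under $(a,b)\mapsto(1-b,1-a)$. Averaging these two points gives
\[
I(1/2;a,b)\ge\ln2-h\big((1-|a-b|)/2\big),
\]
and (W1) gives the second inequality. For the third, use $(\theta,0)\in W$. With $y=p\theta$ we have $I(p;\theta,0)=h(y)-yh(\theta)/\theta$. This concave function of $y$ has maximum $\ln(1+e^{-h(\theta)/\theta})$ on $[0,1]$. It vanishes at $0$ and at $\theta$, so the maximum is attained in $[0,\theta]$.

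(i) Here $W$ contains $((1+\theta)/2,(1-\theta)/2)$, at which $I\le\ln2-h((1-\theta)/2)$ for every $p$.

(ii) Eventually $W_-$ is empty by (W3), and then $W\subseteq[\theta,1]\times[0,\delta'/(\lambda-1)]$. The function $I(p;a,0)$ is non-decreasing in $a$, being convex, non-negative and zero at $a=0$. Uniform continuity of $I$ now gives $\liminf\Gamma\ge\max_pI(p;\theta,0)$.

(iii) Put $\kappa=\lambda-1$. In this limit $\lambda\to1$ and $(\delta+\kappa)/(\delta+\e)\to1$. Let $u=|a-b|>0$. The error formula for linear interpolation gives
\[
I(p;a,b)=\frac{p(1-p)u^2}{2\xi(1-\xi)}
\]
for some $\xi$ between $a$ and $b$, and $|\xi(1-\xi)-b(1-b)|\le u$. On $W$ we have $u\ge\theta$ and
\[
\lambda\delta'u\ge\delta+\kappa b=\delta(1-b)+(\delta+\kappa)b\ge2\sqrt{\delta(\delta+\kappa)b(1-b)}.
\]
Hence, uniformly on $W$,
\[
\frac1{8I(1/2;a,b)}\le\frac{b(1-b)}{u^2}+\frac1u\le\frac{\lambda^2\delta'^2}{4\delta(\delta+\kappa)}+\frac{\delta'}\delta=(1+o(1))\frac{\delta'^2}{4\delta(\e+\delta)} .
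\]
This is the lower estimate. For the upper one, take $b=\delta/(2\delta+\kappa)$ and $u=(\delta+\kappa b)/\delta'$. Then
\[
\frac u{b(1-b)}=\frac{2(2\delta+\kappa)}{\delta'}\to0,\qquad
\frac{u^2}{b(1-b)}=\frac{4\delta(\delta+\kappa)}{\delta'^2}.
\]
So eventually $(b+u,b)\in W_+$, and $\Gamma\le u^2/\big(8(b(1-b)-u)\big)$, which has the stated asymptotics.
\end{proof}

\textbf{Remark:} The values in (i) and (ii) are the capacities of a binary symmetric channel and of a Z-channel. The latter is the rate of approximate exhaustive search found in \cite{Esmer}. Setting $\theta=1/2$ gives the bases $3^{3/4}/2$ and $5/4$ quoted in the introduction.

Theorem~\ref{thm:rate} also constrains collections on infinite spaces.

\begin{corollary}\label{cor:trace}
Let $E$ be any metric space and suppose that $\Delta(\cS)<1$. Then $\cS$ cuts out at least $e^{\delta^2N/2}/(6N^2)$ different subsets from every set of $N\ge2$ points of $E$.
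\end{corollary}

\begin{proof}
Take $\delta'=\Delta(\cS)\in[\delta,1)$. The traces of $\cS$ on the $N$ points certify $(\e',\delta')$ for pairs supported there. Apply Theorem~\ref{thm:rate} and $\Gamma\ge\theta^2/2\ge\delta^2/2$.
\end{proof}

\subsection{Examples}

\begin{example}
A sanitisation of categorical data with outputs in $D^n$ has $N=|D|^n$. To certify any $(\e',\delta')$ with $\delta'<1$ for all such sanitisations, at least
\[
\frac{\exp(\delta^2|D|^n/2)}{6|D|^{2n}}
\]
events are needed. For fixed $\delta>0$, the doubly exponential count noted in \cite{HLM} is therefore unavoidable without a structural assumption, such as independence of the rows.
\end{example}

\begin{example}
Let $E$ be a non-zero normed space, such as $\mathbb{R}$, $L_2([0,1])$ or $C([0,1])$. Fix $r$, and let $\cS$ consist of all Boolean combinations of at most $r$ convex Borel sets. Along a line, the indicator of such a set changes value at most $2r$ times. So $\cS$ cuts out at most $2N^{2r}$ subsets from $N$ collinear points, and Corollary~\ref{cor:trace} gives $\Delta(\cS)=1$ for every $\delta>0$. In particular the intervals of $\mathbb{R}$, which form a generating semi-algebra, certify nothing.
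\end{example}

\section{A Fixed Budget of Events}\label{sec:budget}

The polynomial factors in Theorem~\ref{thm:rate} hide what happens when the number of events is close to $N$. We now give bounds that remain sharp, up to constants, down to exactly $N$ events. Again $|E|=N\ge2$. For $R>0$, put
\[
\Psi(R)=\min\Big\{1,\ \delta R,\ \sqrt{\delta(\e+\delta)R}\Big\}.
\]
If the third term attains the minimum, comparing it with the other two shows that
\begin{equation}\label{eq:regime}
\e+\delta\le\delta R\qquad\text{and}\qquad\e+\delta\le1 .
\end{equation}

We begin with two constructions. For a pair $(P,P')$, write $\tau=P-P'$ and $\omega=P+P'$. If $\e\le1$ then $\lambda-1\le2\e$, so (\ref{eq:DP}) implies
\begin{equation}\label{eq:lin}
|\tau(A)|\le\e\,\omega(A)+\delta .
\end{equation}
Also $P(B)-e^{\e'}P'(B)\le\|\tau\|_1/2$ for every $B$. The term $\e\,\omega(A)$ penalises large events, so both constructions work inside blocks whose size is tuned to $\e/\delta$.

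\begin{lemma}\label{lem:had}
If $\e\le1$ and $\e+\delta\le\delta N$, there is a collection of $N$ events with $\Delta(\cS)\le7\sqrt{\delta(\e+\delta)N}$.
\end{lemma}

\begin{proof}
Let $w$ be the largest power of two not exceeding $\delta N/(\e+\delta)$. Partition $E$ into $\lfloor N/w\rfloor$ blocks of size $w$ and further blocks whose sizes are distinct powers of two below $w$. On each block $K$ take a Hadamard matrix with a row of ones, and let $\cS$ contain $A_g=\{x\in K:g_x=1\}$ for each row $g$. This gives $N$ events, and each block is among them.

Let $(P,P')$ pass $\cS$, and let $\tau_K$ be the restriction of $\tau$ to $K$. By orthogonality, some row has $|\langle g,\tau_K\rangle|\ge\|\tau_K\|_2\ge\|\tau_K\|_1/\sqrt{|K|}$. Since $\langle g,\tau_K\rangle=2\tau(A_g)-\tau(K)$, inequality (\ref{eq:lin}) gives
\[
\|\tau_K\|_1\le3\sqrt{|K|}\,\big(\e\,\omega(K)+\delta\big).
\]
Now $\sum_K\omega(K)=2$ and $\sum_K\sqrt{|K|}\le N/\sqrt w+3\sqrt w$. Therefore
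\[
\|\tau\|_1\le3\Big((2\e+3\delta)\sqrt w+\frac{\delta N}{\sqrt w}\Big)\le3(3+\sqrt2)\sqrt{\delta(\e+\delta)N},
\]
and $3(3+\sqrt2)<14$.
\end{proof}

The second construction uses additional events to choose a sign separately on each of $\ell$ parts of a block. With a single block, this is the idea behind the distinguisher of \cite{DTT}.

\begin{lemma}\label{lem:grid}
Let $\e\le1$, let $E\subseteq[J]\times[\ell]\times[w]$, and let $G$ be a spread list in $\{-1,1\}^w$. Let $\cS$ consist of the events
\[
A_{j,z,g}=\{(j,u,v)\in E:\ z_ug_v=1\},\qquad j\in[J],\ z\in\{-1,1\}^\ell,\ g\in G.
\]
Then $\Delta(\cS)\le4\sqrt w\,(\e+J\delta)$.
\end{lemma}

\begin{proof}
Let $(P,P')$ pass $\cS$. Extend $\tau$ by zero to the whole grid, and let $\tau_{j,u}\in\mathbb{R}^w$ be its restriction to the points $(j,u,\cdot)$. Let $K_j$ be the set of points of $E$ with first coordinate $j$. Given $j$ and $g$, choose $z_u$ so that $z_u\langle g,\tau_{j,u}\rangle\ge0$ for each $u$. By (\ref{eq:lin}),
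\[
\sum_u|\langle g,\tau_{j,u}\rangle|=\tau(A_{j,z,g})-\tau(A_{j,-z,g})\le\e\,\omega(K_j)+2\delta .
\]
The average of the left side over $G$ is at least $\sum_u\|\tau_{j,u}\|_1/(4\sqrt w)$. Summing over $j$ gives $\|\tau\|_1\le8\sqrt w\,(\e+J\delta)$.
\end{proof}

\begin{theorem}\label{thm:order}
Let $2\le N\le M\le2^N$, $0\le\e\le\e'<\infty$ and $0<\delta<1$. Put $L=\log_2(2M/N)$ and $R=N/L$. Then
\[
\frac{\Psi(R)}{448}\le\min_{|\cS|\le M}\Delta(\cS)\le51\,\Psi(R).
\]
Every collection with at most $N-2$ events has $\Delta(\cS)=1$.
\end{theorem}

\begin{proof}
Note that $1\le L\le N$, and hence $1\le R\le N$.

\emph{Lower bound.} If $N<32$, then $\Delta(\cS)\ge\delta\ge\Psi(R)/32$. Let $N\ge32$ and put $c=4\sqrt{\ln(32M/N)}$, so that $c^2=16(L+4)\ln2\le56L$. Apply Theorem~\ref{thm:LM} to the indicator of $E$ with threshold $0$, and to the indicators of the members of $\cS$ with threshold $c$. Its hypothesis holds because $1+N/32\le N/16$. Writing $x(A)=\sum_{i\in A}x_i$, we obtain $x\in[-1,1]^E$ with
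\[
x(E)=0,\qquad|x(A)|\le c\sqrt{|A|}\quad(A\in\cS).
\]
After replacing $x$ by $-x$ if necessary, $B=\{i:x_i=1\}$ has at least $N/4$ points. Let $t=\Psi(R)/112$ and define probability measures by
\[
P(\{i\})=\frac{1-(1-t)x_i}N,\qquad P'(\{i\})=\frac{1-x_i}N .
\]
Then $P(B)\ge t/4$ and $P'(B)=0$, so it remains to show that this pair passes $\cS$.

Let $A\in\cS$, $k=|A|$ and $y=|x(A)|$. We have $|P(A)-P'(A)|=ty/N$, and both probabilities are at least $(k-y)/N\ge0$. Since $\lambda-1\ge\e$, it is enough to prove
\begin{equation}\label{eq:need}
ty\le\e(k-y)+\delta N .
\end{equation}
If $k\le4c^2$, then $y\le2c^2\le112L$, so $ty\le\delta RL=\delta N$. If $k>4c^2$, then $y\le k/2$, and the right side of (\ref{eq:need}) is at least
\[
\frac{(\e+\delta)k}2+\frac{\delta N}2\ge\sqrt{\delta(\e+\delta)Nk}\ge112\,t\sqrt{Lk}\ge tc\sqrt k\ge ty .
\]

\emph{Upper bound.} There is nothing to prove if $\Psi(R)=1$.

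Suppose that $\Psi(R)=\delta R$. Let $\ell=\lfloor L\rfloor$, partition $E$ into $\lceil N/\ell\rceil$ blocks of size at most $\ell$, and take all non-empty subsets of each block. A block of size $j$ contributes $2^j-1\le j2^{\ell-1}$ events, so there are at most $N2^{\ell-1}\le M$ in all. Splitting an arbitrary event along the blocks and adding the inequalities (\ref{eq:DP}) gives
\begin{equation}\label{eq:blocks}
\Delta(\cS)\le\lceil N/\ell\rceil\,\delta ,
\end{equation}
which is at most $3\delta R$.

Otherwise (\ref{eq:regime}) holds. If $L<9$, then $R\le N<9R$, and Lemma~\ref{lem:had} gives $N$ events with $\Delta(\cS)\le21\Psi(R)$. If $L\ge9$, put
\[
\ell=\lfloor L\rfloor-8,\qquad J=\Big\lfloor\frac{\e+\delta}\delta\Big\rfloor,\qquad w=\Big\lceil\frac N{J\ell}\Big\rceil .
\]
Then $L/10\le\ell\le L$ and $(\e+\delta)/(2\delta)\le J\le R$. In particular $J\ell\le N$, so
\[
w\le\frac{2N}{J\ell}\le\frac{40\,\delta R}{\e+\delta}.
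\]
Apply Lemma~\ref{lem:grid} with the list from Proposition~\ref{pro:spread}(ii). The number of events is at most $64wJ2^\ell\le N2^{\ell+7}\le M$, and
\[
\Delta(\cS)\le8(\e+\delta)\sqrt w\le8\sqrt{40}\,\sqrt{\delta(\e+\delta)R}\le51\,\Psi(R).
\]

\emph{At most $N-2$ events.} By linear algebra, some non-zero signed measure vanishes on the set $E$ and on every member of $\cS$. Its positive and negative parts have equal mass. Once normalised, they are mutually singular probability measures that agree on $\cS$.
\end{proof}

\textbf{Remark:} The singletons can be far from the best choice of $N$ events. If $N\ge4$ is even and $\delta=2/N$, the uniform measures on two disjoint halves of $E$ pass all singleton tests, so these certify nothing. For $\e\le1$, the $N$ events of Lemma~\ref{lem:had} give $\Delta(\cS)\le10\sqrt{\e+\delta}$.

\subsection{Circuits}

Let $E=\{0,1\}^m$, and let $\cC_s$ be the collection of events decided by Boolean circuits with at most $s$ gates of fan-in two. Requiring (\ref{eq:DP}) on $\cC_s$ is the concrete form of indistinguishability-based computational privacy \cite{MPRV}. We place no computational restriction on the mechanism.

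\begin{corollary}\label{cor:circ}
There is an absolute constant $C$ such that, if $s\ge Cm^2$ and $s\log_2s\le2^m$, then
\[
\frac1C\,\Psi\Big(\frac{2^m}{s\log_2s}\Big)\le\Delta(\cC_s)\le C\,\Psi\Big(\frac{2^m}{s\log_2s}\Big).
\]
\end{corollary}

\begin{proof}
Let $N=2^m$. The function $\Psi$ is non-decreasing and $\Psi(\alpha R)\le\alpha\Psi(R)$ for $\alpha\ge1$, so constant factors in its argument are harmless. The collection $\cC_s$ contains the $N$ singletons and has $2^{O(s\log s)}$ members. The lower bound therefore follows from Theorem~\ref{thm:order}.

By Lupanov's theorem (see \cite{Jukna}), every Boolean function of $r$ bits has a circuit with $O(2^r/r)$ gates. So there is a power of two $\ell\le N$, of order $s\log s$, such that every function of $\log_2\ell$ bits has a circuit with at most $s/2$ gates. Put $R=N/\ell$. Partition $E$ into $R$ blocks of size $\ell$ according to the leading bits. Every subset of a block lies in $\cC_s$, so $\Delta(\cC_s)\le\delta R$ as in (\ref{eq:blocks}).

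It remains to treat the case where the third term of $\Psi(R)$ is the least, so that (\ref{eq:regime}) holds. Let $J$ be the largest power of two not exceeding $(\e+\delta)/\delta$, and let $w=R/J$, which is also a power of two. Splitting the bits into three groups identifies $E$ with $[J]\times[\ell]\times[w]$. If $w=1$, let $G$ consist of the two signs. Otherwise, let $g_v=(-1)^{f_1(v)}$, where $f$ ranges over the polynomials of degree at most $3$ over the field with $w$ elements and $f_1(v)$ is the first bit of $f(v)$. This list is spread by Proposition~\ref{pro:spread}(i).

Each $A_{j,z,g}$ is decided by at most $s/2$ gates for $u\mapsto z_u$ and $O(m^2)$ further gates, so it lies in $\cC_s$ when $C$ is large enough. Lemma~\ref{lem:grid} now gives
\[
\Delta(\cC_s)\le8(\e+\delta)\sqrt w\le8\sqrt2\,\sqrt{\delta(\e+\delta)R}.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

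For $\e>0$ and $0<\delta<1$, the sufficient sets theorem of \cite{HLM} extends to the collections that are dense in measure, and no further. On a finite output space, accepting a larger $\delta'$ reduces the number of events at the exponential rate given by (\ref{eq:Gamma}). Accepting a larger $\e'$ changes neither this rate nor the order of the best guarantee for a budget of at least $N$ events.

We have not determined the polynomial factor in Theorem~\ref{thm:rate} or the best constants in Theorem~\ref{thm:order}, and the latter does not cover a budget of exactly $N-1$ events. The collections that attain the exponent $\Gamma$ are obtained by random sampling, and explicit ones would be of interest. We also do not know whether the restriction on the parameters in Theorem~\ref{thm:char} can be removed.

\end{document}
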